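# Multiway Clustered Assignment with Overlap: Nearly Unclustered Rates under an Unknown Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precisely a finite population average treatment effect can be estimated when assignment is clustered on any fixed number of dimensions. Clusters draw independent unobserved shocks, identically distributed within each dimension. The treatment probability is an unknown measurable function of a unit's shocks, bounded away from zero and one. For every arrangement of $M$ units into clusters and every $\varepsilon>0$, we show that there are outcome-free weights with mean squared error $O(M^{-1+\varepsilon})$, uniformly over mechanisms and bounded potential outcomes. No estimator has worst-case risk below $1/M$. Under cluster sampling with known probabilities bounded away from zero, we determine the minimax risk up to a factor $M^\varepsilon$. Cluster sizes enter only on the sampled dimensions. The rate can fail without overlap, or when one dimension is a fixed attribute. The weights rest on an existence argument and the constants are large.

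**Keywords:** *Finite population inference; Multiway clustering; Design-based inference; Minimax estimation; M-estimation*

**JEL classification:** *C14, C21, C23*

## 1 Introduction

Empirical researchers routinely cluster their standard errors, sometimes on several dimensions, and often lose much of their precision by doing so. Abadie et al. (2023) trace the need to cluster to two sources, cluster sampling and cluster assignment. Xu and Yap (2024) extend this account to M-estimators and two-way clustering. Under their conditions, either source produces a variance of the order of the sum of squared cluster shares. They then look for the least conservative way to estimate it. In this paper, we ask whether the loss of precision is imposed by the design or by the choice of estimator.

We generalize the assignment model in Section 5.1 of Xu and Yap (2024). There are $K$ clustering dimensions, with $K$ fixed. Clusters draw independent shocks that have a common distribution within each dimension. A unit is treated with a probability that depends on the shocks of its clusters and lies in $[\eta,1-\eta]$. The researcher knows the *layout*, that is, which units belong to which clusters. She does not know the shocks, their distributions, or the function that turns them into probabilities. We impose no smoothness or factor structure on that function, no model on the potential outcomes, and no condition on the layout.

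We show that the average treatment effect (ATE) can then be estimated with mean squared error $O(M^{-1+\varepsilon})$ for every $\varepsilon>0$, provided that outcomes have bounded mean square. With three dimensions of $n$ clusters each and one unit per cell, the usual variance is of order $n^{-1}$, while the minimax risk is $n^{-3+o(1)}$. The bound in terms of $M$ is unchanged if cells are missing in an arbitrary pattern or cluster sizes differ by orders of magnitude. Cluster sampling behaves differently, as no estimator avoids its cost.

The difficulty is that the mechanism is unknown and the layout is irregular. In a sparse layout, treatment probabilities need not be estimable. Adjusting for one dimension passes estimation error to the others, and an irregular layout has no symmetry that cancels these errors. Our argument has three parts. First, we build weights by $O(\log M)$ filtering steps, calibrated under a reference mixture of mechanisms. Second, we choose filters that nearly commute with every cluster indicator, so that the risk depends on the mechanism essentially only through chain-like moments. Third, although there is a power of $M$ of these moments, we prove that they lie very close to a space of dimension $M^{o(1)}$. Hence a short list of reference mechanisms controls the risk under all of them.

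Our results concern what is attainable. We do not remove the factor $M^{\varepsilon}$, derive a limit distribution, or give an efficient algorithm for finding the reference mechanisms.

The paper relates to three strands of literature. The first is design-based inference under multiway clustering. Yap (2026) characterizes conservative variance estimators, and Tian et al. (2026) study regression and covariate adjustment under known two-sided randomization. We instead optimize over all estimators with the mechanism unknown. The second is weighting and bias correction. Abadie et al. (2023) analyze fixed effects under one-way clustering, and Ben-Michael, Feller and Keele (2026) study weights when clusters are confounders. Abadie et al. (2024) estimate treatment probabilities under a latent factor model. Song (2025) corrects regression adjustment in randomized experiments by a Neumann series, which our iteration resembles. The third is worst-case analysis over fixed outcomes. As in Harshaw et al. (2024), we bound the operator norm of a second moment matrix, although they choose the design and we take it as given. Robins and Ritov (1997) show that unknown propensities can preclude uniformly good estimation when outcomes are unrestricted, and we adapt their idea for a lower bound. To our knowledge, no published result gives a nearly unclustered rate for unknown mechanisms in arbitrary multiway layouts.

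## 2 Attainable Rates of Convergence

### 2.1 Setup

The population has $M$ units with nonstochastic potential outcomes $y_i(0),y_i(1)$. We observe $Y_i=y_i(X_i)$ for sampled units, where $X_i\in\{0,1\}$. The ATE is
$$\tau_M=\frac1M\sum_{i=1}^M\big(y_i(1)-y_i(0)\big).$$
On dimension $j\le K$, unit $i$ belongs to cluster $c_j(i)$, and cluster $c$ has $M^j_c$ units. The $K$ partitions are arbitrary.

**Assumption 1.** *Each cluster on dimension $j$ is drawn with probability $\rho_j$, and each unit with probability $\rho_u$. The draws are independent of each other and of assignment. A unit is sampled, $R_i=1$, if it and all its clusters are drawn. Both $M$ and $\rho=\rho_u\prod_j\rho_j>0$ are known.*

**Assumption 2.** *The variables $A_{j,c}$ and $e_i$ are independent and uniform on $[0,1]$. For an unknown Borel function $f$,*
$$X_i=1\{e_i<f(A_i)\},\qquad A_i=(A_{1,c_1(i)},\dots,A_{K,c_K(i)}).$$

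**Assumption 3.** *For a known $\eta\in(0,1/2]$, $f$ belongs to the set $\mathcal F_\eta$ of Borel functions from $[0,1]^K$ to $[\eta,1-\eta]$.*

Uniformity is a normalization, since any shock distribution on a Borel space can be absorbed into $f$. Shocks to intersections of clusters, or to the whole population, count as further dimensions. Except in Theorem 2.2, we take the entire population to be observed.

### 2.2 Cluster Assignment

**Theorem 2.1.** *Fix $K$, $\eta$ and $\varepsilon>0$. There is $C=C(K,\eta,\varepsilon)$ with the following property. For every $M$ and every layout, there is a function $w:\{0,1\}^M\to\mathbb R^M$, with $w_i(x)=0$ whenever $x_i=0$, such that under Assumptions 2 and 3,*
$$\sup_{f\in\mathcal F_\eta}\mathbb E_f\Big(\sum_{i=1}^M\big(w_i(X)-1\big)y_i\Big)^2\le CM^{\varepsilon}\sum_{i=1}^My_i^2\qquad\text{for all }y\in\mathbb R^M.\tag{1}$$

The vector $\mathbf 1-X$ follows the same model with $1-f$ in place of $f$. We therefore set
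$$\hat w_i=w_i(X)+w_i(\mathbf 1-X),\qquad \hat\tau=\frac1M\sum_{i=1}^M(2X_i-1)\hat w_iY_i.$$
Applying (1) to each treatment arm, and then Chebyshev's inequality, gives the following.

**Corollary 2.1.** *Under Assumptions 2 and 3,*
$$\mathbb E_f(\hat\tau-\tau_M)^2\le 2CM^{-1+\varepsilon}\cdot\frac1M\sum_{i=1}^M\big(y_i(1)^2+y_i(0)^2\big).$$
*If $|y_i(x)|\le1$, the interval $\hat\tau\pm M^{-1/2+\varepsilon}$ covers $\tau_M$ with probability at least $1-4CM^{-\varepsilon}$.*

**Remark 1.** If $f$ were known, the weights $\mathbb E_f[X_i/f(A_i)\mid X]$ would satisfy (1) with $1/\eta$ in place of $CM^\varepsilon$, by Jensen's inequality. The content of Theorem 2.1 is that one set of weights serves every $f$.

### 2.3 Cluster Sampling

Let $\mathcal R_M$ be the infimum over all estimators of the largest mean squared error over $f\in\mathcal F_\eta$ and $|y_i(x)|\le 1$. Define
$$\Delta_M=\sum_{j=1}^K(1-\rho_j)\sum_c\big(M^j_c/M\big)^2.$$

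**Theorem 2.2.** *Under Assumptions 1–3, for every layout and every $\varepsilon>0$,*
$$\frac{1}{K+1}\big(M^{-1}+\Delta_M\big)\le\mathcal R_M\le\frac{C(K,\eta,\varepsilon)}{\rho}\big(M^{-1+\varepsilon}+\Delta_M\big).$$

**Remark 2.** A dimension with $\rho_j=1$ does not enter $\Delta_M$, whatever the correlation of assignment along it. Under overlap, the two reasons for clustering standard errors thus have different consequences for attainable precision.

### 2.4 M-estimators and Attributes

Let $q_i(x,\theta)$ be the objective function of unit $i$ evaluated at $(x,y_i(x))$. For shares $\pi_0,\pi_1$ specified by the researcher, let
$$\theta_M^*=\arg\min_\theta\frac1M\sum_i\sum_{x}\pi_xq_i(x,\theta),\qquad \hat\theta=\arg\min_\theta\frac1M\sum_i\pi_{X_i}\hat w_iq_i(X_i,\theta).$$
When $\pi_x=\mathbb P(X_i=x)$, $\theta^*_M$ is the estimand of Xu and Yap (2024).

**Theorem 2.3.** *Under Assumptions 2 and 3 and Assumption A.1 in Appendix A, if $\varepsilon\le1/(4\dim\theta)$, then $\hat\theta-\theta^*_M=O_p(M^{-(1-\varepsilon)/2})$.*

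Assignment may also depend on observed nonstochastic attributes $z_i\in[0,1]^p$.

**Theorem 2.4.** *Replace $f(A_i)$ in Assumption 2 by $f(z_i,A_i)\in[\eta,1-\eta]$. Suppose that $f$ is Borel and has continuous derivatives in $z$ up to an order $s\ge6p/\varepsilon$, all bounded by $\bar B$. Then Theorem 2.1 holds, with weights that also depend on the attributes and a constant that also depends on $(p,s,\bar B)$.*

## 3 Proposed Weights

We treat the unit itself as an additional dimension, so there are $d=K+1$ dimensions and $c_d(i)=i$. For a cluster $v$ on any of them, $P_v$ is the diagonal projection onto its units. Let
$$D=\operatorname{diag}(1-X_i),\qquad T=1+\lceil(2/\eta)\log M\rceil,\qquad\gamma=M^\varepsilon,\qquad\Lambda=2T(1+\gamma)^d\log^2M.$$
Below, "large $M$" means above a threshold that depends only on $(K,\eta,\varepsilon)$.

The first result supplies the reference mechanisms.

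**Proposition 3.1.** *For large $M$, there are $f_1,\dots,f_N\in\mathcal F_\eta$, with $N\le CM^\varepsilon$, that depend only on $(K,\eta,\varepsilon,M)$ and have the following property. Take any layout with at most $M$ units, any $t\le T$, and any vector $b$ with $\|b\|\le1$. Let $\Phi_1,\dots,\Phi_{t-1}$ be nonrandom symmetric matrices of norm at most one such that*
$$\|\Phi_lP_v-P_v\Phi_l\|\le M^{-\varepsilon/2}\quad\text{for all }l\text{ and all clusters }v.\tag{2}$$
*Then $Q(f)=\mathbb E_f(b'D\Phi_{t-1}D\cdots\Phi_1D\mathbf 1)^2$ satisfies*
$$Q(f)\le2\sum_{\nu=1}^NQ(f_\nu)+6N\qquad\text{for all }f\in\mathcal F_\eta.$$

Write $\bar{\mathbb E}=N^{-1}\sum_\nu\mathbb E_{f_\nu}$. The weights are built in rounds. A round works on a set $\mathcal S$ of units, and all its vectors and matrices are indexed by $\mathcal S$. Let
$$\kappa_{ii'}=\prod_{j=1}^d\big(1+\gamma1\{c_j(i)=c_j(i')\}\big).$$
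Starting from $\ell_0=\mathbf 1$, define for $t=1,\dots,T$
$$\zeta_t=D\ell_{t-1},\qquad\Sigma_t=\bar{\mathbb E}[\zeta_t\zeta_t'],\qquad\Gamma_t=\operatorname{diag}\big(1\{(\Sigma_t)_{ii}\le2T\}\big),$$
$$\Omega_t=\Lambda^{-1}(\Gamma_t\Sigma_t\Gamma_t)\circ\kappa,\qquad\Phi_t=\Omega_t(I+\Omega_t)^{-1},\qquad\ell_t=\Phi_t\zeta_t,$$
where $\circ$ is the entrywise product. The matrices are nonrandom. The round returns
$$w=(I-D)\sum_{t=0}^{T-1}\ell_t,\qquad\mathcal S'=\{i\in\mathcal S:(\Gamma_t)_{ii}=1\text{ for all }t\}.$$

The vector $\ell_{t-1}$ is the weight still to be placed. Treated units receive their part, and $\zeta_t$ is left over. The filter $\Phi_t$ carries forward the directions in which $\zeta_t$ has a large second moment and discards the rest. The factor $\kappa$ makes the filter satisfy (2).

**Proposition 3.2.** *For large $M$, $|\mathcal S'|\ge|\mathcal S|/2$. For every $f\in\mathcal F_\eta$ and every $y$ supported on $\mathcal S'$,*
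$$\mathbb E_f\big(y'(w-\mathbf 1)\big)^2\le CNT^2\Lambda\|y\|^2.$$

We keep the weights of the units in $\mathcal S'$ and run a new round on $\mathcal S\setminus\mathcal S'$, until no unit remains.

## 4 Clustering in Practice

### 4.1 Comparison with Difference-in-Means

Xu and Yap (2024) study the difference in means when $X_i=1\{e_i<A_{g(i)}B_{h(i)}\}$. Under their Assumption 5, its variance is of order $\sum_j\sum_c(M^j_c/M)^2$. If $A_gB_h\in[\eta,1-\eta]$, Corollary 2.1 improves on this order whenever $M^{-1}\sum_j\sum_c(M^j_c)^2$ grows like a positive power of $M$.

The product form plays no role. By the Aldous–Hoover representation (Kallenberg, 2005, Chapter 7), every infinite separately exchangeable binary array with $K_0$ indices satisfies Assumption 2 in distribution, with $K=2^{K_0}-1$. If it also satisfies Assumption 3, Theorem 2.1 applies to any finite set of its cells. When all units in a cell share one treatment, the theorem applies with cells as units and cell totals as outcomes.

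### 4.2 Dyadic and Spatiotemporal Correlation

In some designs one shock plays different roles for different units. A country can be an exporter or an importer, and a local shock can affect nearby places and later periods.

**Proposition 4.1.** *Let $(A_v)$ be independent uniform shocks, and let unit $i$ have a known ordered list $v_1(i),\dots,v_K(i)$ of distinct indices. Theorem 2.1 holds with $A_i=(A_{v_1(i)},\dots,A_{v_K(i)})$.*

This covers dyadic assignment. It also covers treatment probabilities that are an unknown function of the shocks in a space-time window of fixed size, observed on any set of places and dates.

### 4.3 Triple Differences

For triple differences, Xu and Yap (2024) consider binary cluster shocks. They also distinguish a dimension that is stochastic from one that is a fixed attribute. Both features limit what any estimator can do.

**Proposition 4.2.** *Consider the minimax mean squared error for $\tau_M$ over $|y_i(x)|\le1$.*

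*(i) Drop Assumption 3, and suppose that each cluster on dimension $j$ has no treated unit with probability at least $\alpha$. The risk is at least $\alpha\sum_c(M^j_c/M)^2$.*

*(ii) In a $G\times H$ array with one unit per cell, let $X_{gh}=1\{e_{gh}<f_g(B_h)\}$, where the $B_h$ and $e_{gh}$ are independent uniforms and each row has its own unknown $f_g:[0,1]\to[1/4,3/4]$. The risk is at least $1/(4eH^2)$.*

Part (i) applies when $X_i=A_{g(i)}B_{h(i)}$ with binary shocks. In part (ii), overlap holds and the columns are randomized, yet the bound is of order $M^{-1/2}$ when $G=H^3$. Theorem 2.1 therefore does not extend to unrestricted dependence on the cluster labels of even one dimension.

## 5 Conclusion

Under overlap, assignment driven by identically distributed cluster shocks costs at most a factor $M^{o(1)}$ in minimax risk. This holds for any fixed number of dimensions, any layout and an unknown mechanism. The usual estimators still need clustered standard errors. Their slow rate is unavoidable under cluster sampling, or when whole clusters go untreated with probability bounded away from zero, but correlated assignment alone does not force it. Whether the factor $M^{o(1)}$ can be made constant, and whether such weights can be computed efficiently, remain open.

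## Appendix A: Notation and Regularity Conditions

Norms are Euclidean for vectors and operator norms for matrices, unless indicated. We write $[B,P]=BP-PB$, and $B\preceq B'$ if $B'-B$ is positive semidefinite. Let $\xi_i=(A_i,e_i)\in[0,1]^d$ and $g_f(a,e)=1\{e\ge f(a)\}$, so that $D_{ii}=g_f(\xi_i)$.

For dimension $j$, let $\mathcal C_j(B)=\sum_vP_vBP_v$, summing over its clusters. This map preserves positive semidefiniteness and does not increase the norm. It commutes with left and right multiplication by diagonal matrices.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) in the following form. Let $Z_i$ be independent, mean-zero, symmetric matrices of order at most $M$, with $\|Z_i\|\le\mu$ and $\|\sum_i\mathbb EZ_i^2\|\le\mu$. Then, for $0<u\le1$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge u\Big)\le Me^{-u^2/(3\mu)}.\tag{3}$$

**Assumption A.1.** *The parameter set $\Theta$ is fixed, compact and convex. The functions $q_i(x,\cdot)$ and their first three derivatives are continuous and bounded uniformly in $i,x,M$. Uniformly in $M$, $\theta^*_M$ is an interior and well-separated minimizer, and the Hessian of the population objective at $\theta^*_M$ has eigenvalues bounded away from zero.*

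## Appendix B: Proofs

### B.1 Preliminary Lemmas

A *system* is a list $\mathbf g=(g_1,\dots,g_a)$ of Borel functions from $[0,1]^s$ to $[-1,1]$. A *word* is a string of letters of two kinds: "multiply by $g_l$" and "refresh coordinate $j$." Start from a uniform point $x\in[0,1]^s$ and read the word. A letter of the first kind multiplies a running product by $g_l(x)$. A letter of the second kind replaces $x_j$ by a new independent uniform. Let $\operatorname{val}(\omega,\mathbf g)$ be the expected product.

Equivalently, $\operatorname{val}(\omega,\mathbf g)=\langle1,O_\omega1\rangle$ in $L^2([0,1]^s)$. Here $O_\omega$ is the corresponding product of multiplication operators and operators that integrate out one coordinate.

**Lemma B.1.** *For all $s\ge0$, $a\ge1$ and $\delta>0$, there is $C(s,a,\delta)$ such that the following holds for every $n\ge1$. There is a linear space $V_n$ of functions on words of length at most $n$, with $\dim V_n\le Ce^{\delta n}$, such that $\operatorname{val}(\cdot,\mathbf g)$ is within $e^{-n}$ of $V_n$ in supremum norm for every system $\mathbf g$.*

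**Proof.** We use induction on $s$. If $s=0$, the value depends only on how often each letter occurs, so dimension $(n+1)^a$ suffices. Let $s\ge1$. We may assume $n\ge s$, since smaller $n$ only affect $C$.

*Step 1: Epochs.* Append one refresh of each coordinate, which does not change the value. Read the word from the left, and cut each time all $s$ coordinates have been refreshed since the previous cut. Call the pieces *epochs*. What remains after the last cut consists of refreshes and can be dropped. Thus
$$\operatorname{val}(\omega,\mathbf g)=\langle1,O_{u_1}\cdots O_{u_h}1\rangle,\qquad\sum_i|u_i|\le2n.\tag{4}$$

The initial and final states $x,x'$ of an epoch $u$ are independent and uniform. So $O_u$ is an integral operator whose kernel $O_u(x,x')$ is the expected product given $(x,x')$. The kernel is bounded by one.

Fix $(x,x')$. The coordinate refreshed by the last letter of $u$ keeps its initial value until then. Every other coordinate holds its initial value before its first refresh, its final value after its last refresh, and independent uniforms in between. Hence $O_u(x,x')=\operatorname{val}(u^*,\mathbf g_{x,x'})$ for a word $u^*$ on $s-1$ coordinates. The word $u^*$ depends only on $u$ and has length at most $|u|$. The system $\mathbf g_{x,x'}$ does not depend on $u$. It consists of at most $s3^sa$ functions, obtained by fixing some coordinates of the $g_l$ at those of $x$ or $x'$.

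Apply the induction hypothesis at each level $m$, and select nearest points by a Borel rule. For $|u|\le m$ we obtain kernels
$$O_u^{(m)}=\sum_{l\le C_1e^{\delta m}}\alpha_{m,l}(u)S_{m,l},\qquad\|O_u^{(m)}-O_u\|\le e^{-m}.\tag{5}$$
The numbers $\alpha_{m,l}(u)$ do not depend on $\mathbf g$, and the bounded kernels $S_{m,l}$ do not depend on $u$. Choose $L\ge3$ with $\sum_{m>L}C_1e^{-\delta m}\le1/3$. Call an epoch *short* if $|u|\le L$ and *long* otherwise.

*Step 2: Truncation.* Each $O_u$ has Hilbert–Schmidt norm at most one, so at most $e^{2L/\delta}$ of its singular values exceed $e^{-L/\delta}$. There are finitely many short epochs. Hence there is an orthogonal projection $\Pi$, depending on $\mathbf g$ but of a rank $q$ that does not, with $\|(I-\Pi)O_u\|\le e^{-L/\delta}$ for all short $u$.

Split each epoch operator into pieces and give each piece a penalty.

- For short $u$, the pieces are $\Pi O_u$, with penalty $0$, and $(I-\Pi)O_u$, with penalty $|u|/\delta$.
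- For long $u$, the pieces are $O_u^{(|u|)}$ at level $m=|u|$ and $O_u^{(m)}-O_u^{(m-1)}$ at each level $m>|u|$. The penalty is $(m-|u|)/2$.

In both cases $\sum e^{\text{penalty}}\|\text{piece}\|\le2$. Expand (4) and discard the terms whose total penalty exceeds $3n$. The error is at most $2^{2n}e^{-3n}\le e^{-n}$. In a retained term, the levels of the long epochs sum to at most $8n$. The short epochs that enter as $(I-\Pi)O_u$ have total length at most $3\delta n$.

*Step 3: Counting.* Call the following operators *marked*, and give them costs:

- $S_{m,l}$ with $m>L$, at cost $2\delta m$;
- $(I-\Pi)O_u$ with $u$ short, at cost $|u|\log(4(a+s))$.

The sum of $e^{-\text{cost}}$ over marked operators is at most $1/3+\sum_{m\ge1}4^{-m}=2/3$.

Let $\psi_1,\dots,\psi_q$ be an orthonormal basis of the range of $\Pi$, and let $\psi_0=1$. In each retained term, substitute (5) and expand the projection in each piece $\Pi O_u$ in this basis. The term becomes a polynomial, with coefficients free of $\mathbf g$, in the variables
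$$\langle\psi_b,\,OZ_1\cdots Z_k\psi_{b'}\rangle,\qquad 0\le b,b'\le q,\quad k\ge0.$$
Here $O$ is the identity or a short epoch operator, and the $Z_i$ are marked. Give this variable the cost $\delta+\sum_i\operatorname{cost}(Z_i)$.

The sum of $e^{-\text{cost}}$ over all variables is finite, because $\sum_k(2/3)^k<\infty$. Therefore
$$C_2=\sum_{\text{monomials}}e^{-\text{cost}}=\prod_{\text{variables}}(1-e^{-\text{cost}})^{-1}<\infty,$$
where the cost of a monomial is the sum of the costs of its factors.

Every monomial that occurs has at most $3n$ factors. By Step 2, its cost is at most $C_3\delta n$, with $C_3=19+3\log(4(a+s))$. There are at most $C_2e^{C_3\delta n}$ such monomials. Let $V_n$ be the span of their coefficients, viewed as functions of the word. Since $C_3$ does not depend on $\delta$, replacing $\delta$ by $\delta/C_3$ completes the induction. ∎

We next describe how a sequence of $k$ units can share clusters. A *skeleton* is a list $J=(J_1,\dots,J_{k-1})$ of subsets of $\{1,\dots,d\}$. On dimension $j$, it divides the positions $1,\dots,k$ into intervals called *runs*, with a break after position $l$ exactly when $j\notin J_l$.

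A *diagram* $(J,\sigma)$ adds a partition $\sigma$ of the runs, each block lying within one dimension. Its *rank* is the number of runs minus the number of blocks. Attach an independent uniform to each block, so that each position $l$ receives a point $x_l\in[0,1]^d$. For functions $g_1,\dots,g_k$, the *moment* of the diagram is $m(J,\sigma)=\mathbb E\prod_lg_l(x_l)$.

**Lemma B.2.** *Let $B_1,\dots,B_{k-1}$ be nonrandom matrices of norm at most one. Suppose that all but at most one satisfy $\|[B_l,P_v]\|\le\vartheta$ for every cluster $v$, where $\vartheta>0$ and $dk^3\vartheta^{1/d}\le1/2$. For all vectors $a,b$ and every integer $r\ge0$, there are coefficients $c(J,\sigma)$ on diagrams of rank at most $r$ with*
$$\sum|c(J,\sigma)|\le2\cdot4^{dk}(dk^3)^r\|a\|\|b\|$$
*and the following property. For all Borel $g_l:[0,1]^d\to[-1,1]$, with $D_l=\operatorname{diag}(g_l(\xi_i))$,*
$$\Big|\mathbb E[a'D_1B_1D_2\cdots B_{k-1}D_kb]-\sum c(J,\sigma)m(J,\sigma)\Big|\le2\cdot4^{dk}\vartheta^{-1}(dk^3\vartheta^{1/d})^{r+1}\|a\|\|b\|.$$

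**Proof.** A sequence $\mathbf i=(i_1,\dots,i_k)$ defines a diagram. Its skeleton is $J_l=\{j:c_j(i_l)=c_j(i_{l+1})\}$, and $\sigma(\mathbf i)$ groups the runs that lie in the same cluster. Then $\mathbb E\prod_lg_l(\xi_{i_l})=m(J,\sigma(\mathbf i))$.

Write $\sigma'\le\sigma$ if $\sigma'$ refines $\sigma$. With $\mu$ the Möbius function of this order, set $m^\circ(J,\sigma)=\sum_{\sigma'\le\sigma}\mu(\sigma',\sigma)m(J,\sigma')$. By Möbius inversion, the expectation in the lemma equals
$$\sum_{J,\sigma}W(J,\sigma)m^\circ(J,\sigma),\qquad W(J,\sigma)=\sum_{\mathbf i:\,J(\mathbf i)=J,\ \sigma(\mathbf i)\ge\sigma}a_{i_1}b_{i_k}\prod_{l<k}(B_l)_{i_li_{l+1}}.\tag{6}$$
We claim that, if $\sigma$ has rank $h$,
$$|W(J,\sigma)|\le2^{dk}\min(1,\vartheta^{h/d-1})\|a\|\|b\|.\tag{7}$$

Let $\tilde B_l$ be the result of applying to $B_l$ the maps $\mathcal C_j$ for $j\in J_l$ and $\mathrm{id}-\mathcal C_j$ for $j\notin J_l$. Using $\tilde B_l$ in place of $B_l$ imposes $J(\mathbf i)=J$. We have $\|\tilde B_l\|\le2^d$, and $\|[\tilde B_l,P_v]\|\le2^d\vartheta$ unless $l$ is the exceptional index. If $v$ is a cluster on a dimension $j\notin J_l$, then $P_v\tilde B_lP_v=0$. For nonexceptional $l$ this gives
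$$\|P_v\tilde B_l\|=\|P_v[P_v,\tilde B_l]\|\le2^d\vartheta.\tag{8}$$

It remains to impose $\sigma(\mathbf i)\ge\sigma$. Put a *checkpoint* at the last position of every run that belongs to a nonsingleton block. Evaluate the sum from left to right, keeping an array indexed by the current unit $i$ and by one stored cluster for each block in progress. Start from $a$. At each position, process its checkpoints as follows.

- At the first checkpoint of a block on dimension $j$, store $c_j(i)$ as a new index.
- At each later checkpoint of the block, set to zero the entries whose stored cluster differs from $c_j(i)$.
- At its last checkpoint, also drop the stored index, which is now determined by $i$.

None of these operations increases the Euclidean norm of the array. Then multiply on the right by $\tilde B_l$ in the unit index. After position $k$ no stored index remains, and the inner product with $b$ is $W(J,\sigma)$. (This bookkeeping is similar to that of Zhandry, 2019.)

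Consider a checkpoint at position $l$ on dimension $j$ that is not the last in its block. Then $l<k$ and $j\notin J_l$. For each value of the stored indices, the array is now supported on a single cluster of dimension $j$. By (8), the next multiplication has norm at most $2^d\vartheta$ on this array, unless $l$ is exceptional. There are $h$ such checkpoints and at most $d$ at any position. This proves (7).

There are at most $2^{dk}$ skeletons. Each has at most $(dk^2)^h$ partitions of rank $h$, since such a partition is generated by $h$ pairs of runs on a common dimension.

Moreover, $\sum_{\sigma'\le\sigma}|\mu(\sigma',\sigma)|\le k^h$. Indeed, the sum factorizes over blocks. A block of $n\le k$ runs contributes the sum of $(|\pi|-1)!$ over its partitions $\pi$. This counts the ordered partitions whose first part contains a given run, so it is at most $n^{n-1}$.

Keep the terms of (6) with $h\le r$, and expand their $m^\circ$ into moments, all of which have rank at most $r$. Summing the geometric series over $h\le r$ and over $h>r$ gives the two bounds. ∎

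### B.2 Proofs for Section 3

**Proof of Proposition 3.1.** We have
$$Q(f)=\mathbb E_f[\mathbf 1'D\Phi_1\cdots\Phi_{t-1}D\,(bb')\,D\Phi_{t-1}\cdots\Phi_1D\mathbf 1].$$
Apply Lemma B.2 with $k=2t$, $\vartheta=M^{-\varepsilon/2}$, all $g_l=g_f$, and $bb'$ as the exceptional matrix. Since $k\le2T$, there is $C_0=C_0(K,\eta)$ with $4^{dk}M\le M^{C_0}$. For large $M$, $dk^3\vartheta^{1/d}\le M^{-\varepsilon/(4d)}\le1/2$. We can thus fix $r=r(K,\eta,\varepsilon)$ such that, for large $M$,
$$|Q(f)-\mathbf c'\mathbf m(f)|\le1\ \text{ for all }f,\qquad\|\mathbf c\|_1\le M^{C_0+1}.\tag{9}$$
Here $\mathbf m(f)$ lists the moments of all diagrams of length at most $2T$ and rank at most $r$. This vector does not depend on the layout, and $\mathbf c$ does not depend on $f$.

Such a diagram has at most $r$ nonsingleton blocks. Condition on their uniforms, padded to a list $\mathbf u=(u_1,\dots,u_r)$. Let $\mathbf g_{\mathbf u}$ be the system of $(r+1)^d$ functions obtained from $g_f$ by leaving each coordinate free or fixing it at an entry of $\mathbf u$. The conditional moment is the value in $\mathbf g_{\mathbf u}$ of a word that depends only on the diagram. This word multiplies once at each position $l$ and then refreshes the coordinates outside $J_l$. Its length is at most $2(d+1)T$.

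Choose $C_4=C_4(K,\eta)$ so that $n=\lceil C_4\log M\rceil$ satisfies $n\ge2(d+1)T$ and $e^{-n}\le M^{-C_0-1}$. Apply Lemma B.1 with $\delta=\varepsilon/C_4$. Distance to a subspace is convex, so we may average over $\mathbf u$. Hence there is a space $V$ of dimension at most $CM^\varepsilon$ such that each $\mathbf m(f)$ is within $M^{-C_0-1}$, in supremum norm, of some $\tilde{\mathbf m}(f)\in V$.

We now take a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $N\ge1$ be the dimension of the span of the bounded set $\{\tilde{\mathbf m}(f):f\in\mathcal F_\eta\}$. Choose $f_1,\dots,f_N$ so that the absolute determinant of their vectors, in a basis of that span, is at least half its supremum. By Cramer's rule, $\tilde{\mathbf m}(f)=\sum_\nu\beta_\nu\tilde{\mathbf m}(f_\nu)$ with $|\beta_\nu|\le2$. Therefore
$$\Big\|\mathbf m(f)-\sum_\nu\beta_\nu\mathbf m(f_\nu)\Big\|_\infty\le(2N+1)M^{-C_0-1}.$$
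By (9), $|Q(f)-\sum_\nu\beta_\nu Q(f_\nu)|\le2(2N+1)\le6N$. The result follows because each $Q(f_\nu)\ge0$. ∎

**Proof of Proposition 3.2.** Entrywise multiplication by the $j$th factor of $\kappa$ maps $B$ to $B+\gamma\mathcal C_j(B)$. Hence
$$0\preceq\Gamma_t\Sigma_t\Gamma_t\preceq\Lambda\Omega_t,\qquad 0\preceq\Phi_t\preceq I.$$
It follows that $\|\zeta_t\|^2$ and $\|\ell_t\|^2$ never exceed $|\mathcal S|$. So $\operatorname{tr}\Sigma_t\le|\mathcal S|$, and each $\Gamma_t$ excludes at most $|\mathcal S|/(2T)$ units. This gives $|\mathcal S'|\ge|\mathcal S|/2$.

Summing $\ell_{t-1}=(I-D)\ell_{t-1}+(I-\Phi_t)\zeta_t+\ell_t$ over $t$ yields
$$\mathbf 1-w=\sum_{t=1}^T(I-\Phi_t)\zeta_t+\ell_T.\tag{10}$$
Let $Z_t=(I+\Omega_t)^{-1}=I-\Phi_t$, and note that $\|Z_t\Omega_tZ_t\|\le1/4$.

*Step 1: The filters satisfy (2).* This is a finite-dimensional analogue of a quasicentral approximate unit (Arveson, 1977). Drop the index $t$, and fix a cluster $v$ on dimension $j$. We can write $\Omega=B+\gamma\mathcal C_j(B)$ with $B\succeq0$. Then
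$$B\preceq\Omega,\qquad P_vBP_v\preceq\Omega/\gamma,\qquad[\Omega,P_v]=[B,P_v].$$
Since $[\Phi,P_v]=Z[\Omega,P_v]Z$,
$$\|[\Phi,P_v]\|\le2\|ZB^{1/2}\|\,\|B^{1/2}P_vZ\|\le2\gamma^{-1/2}\|Z\Omega Z\|\le M^{-\varepsilon/2}.$$

*Step 2: The discarded terms.* Let $\|y\|=1$. We have $\Gamma_ty=y$, and $\Gamma_t$ commutes with $Z_t$. Thus
$$\bar{\mathbb E}(y'Z_t\zeta_t)^2=y'Z_t\Gamma_t\Sigma_t\Gamma_tZ_ty\le\Lambda\,y'Z_t\Omega_tZ_ty\le\Lambda/4.$$
Since $\zeta_t=D\Phi_{t-1}D\cdots\Phi_1D\mathbf 1$, Proposition 3.1 applies with $b=Z_ty$. For every $f\in\mathcal F_\eta$,
$$\mathbb E_f(y'Z_t\zeta_t)^2\le N\Lambda/2+6N.$$

*Step 3: The last term.* Let $\phi_i$ be column $i$ of $\Phi_t$. Because $\Phi_t^2\preceq\Phi_t\preceq\Omega_t$,
$$\|\phi_i\|^2\le(\Omega_t)_{ii}\le2T(1+\gamma)^d/\Lambda=(\log M)^{-2}.$$
Given the cluster shocks, $\Phi_tD\Phi_t=\sum_i(1-X_i)\phi_i\phi_i'$ is a sum of independent matrices, with mean at most $(1-\eta)I$. The centered terms satisfy the conditions of (3) with $\mu=(\log M)^{-2}$.

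Thus, except with probability $TM\exp(-\eta^2\log^2M/12)$, we have $\|D\Phi_t\|^2\le1-\eta/2$ for all $t$. On that event,
$$\|\ell_T\|^2\le M(1-\eta/2)^{T-1}\le1.$$
Since $\|\ell_T\|^2\le M$ always, $\mathbb E_f\|\ell_T\|^2\le2$ for large $M$. Minkowski's inequality applied to (10) completes the proof. ∎

### B.3 Proofs for Section 2

We use the following consequence of the Minkowski and Cauchy–Schwarz inequalities.

$(\ast)$ *If the units are partitioned into $h$ sets, and on each set there are weights with mean squared error at most $\lambda\|y\|^2$, then the combined weights have mean squared error at most $h\lambda\|y\|^2$.*

**Proof of Theorem 2.1.** For large $M$, there are at most $1+\log_2M$ rounds. By Proposition 3.2 and $(\ast)$, the left side of (1) is at most $CM^{(d+1)\varepsilon}(\log M)^6\|y\|^2$. Run the construction with $\varepsilon/(d+2)$ in place of $\varepsilon$. For $M$ below the threshold, take $w=0$ and enlarge $C$. ∎

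**Proof of Theorem 2.2.** Construct the weights on the sampled layout, and let $\hat\tau=(M\rho)^{-1}\sum_iR_i(2X_i-1)\hat w_iY_i$. Let $\tilde\tau=(M\rho)^{-1}\sum_iR_i(y_i(1)-y_i(0))$. Applying Theorem 2.1 conditionally on the sample gives
$$\mathbb E(\hat\tau-\tilde\tau)^2\le4CM^\varepsilon(M\rho)^{-2}\,\mathbb E\sum_iR_i=4CM^{-1+\varepsilon}/\rho.$$
Put $\rho_d=\rho_u$. If units $i,i'$ share clusters exactly on the dimensions in $J$, then
$$0\le\operatorname{Cov}(R_i/\rho,R_{i'}/\rho)=\prod_{j\in J}\rho_j^{-1}-1\le\rho^{-1}\sum_{j\in J}(1-\rho_j).$$
Hence $\mathbb E(\tilde\tau-\tau_M)^2\le4(\Delta_M+M^{-1})/\rho$, which proves the upper bound.

The minimax risk is at least the expected posterior variance of $\tau_M$ under any prior. Take $f=1/2$. If all $2M$ potential outcomes are independent fair signs, at least $M$ are unobserved, which gives $1/M$. Next, let $y_i(0)=0$, and let $y_i(1)$ be an independent fair sign for each cluster on dimension $j$. The signs of undrawn clusters are unobserved, which gives $(1-\rho_j)\sum_c(M^j_c/M)^2$. Average these $K+1$ bounds. ∎

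**Proof of Theorem 2.3.** Taking $y$ to be a coordinate vector in (1) shows that $M^{-1}\sum_i|\hat w_i|=O_p(M^{\varepsilon/2})$. Cover $\Theta$ by a grid of mesh $M^{-\varepsilon}$, which has $O(M^{1/4})$ points.

By (1), at each grid point the sample objective and its Hessian differ from their population counterparts by $O(M^{-1+\varepsilon})$ in mean square. The largest difference on the grid is therefore $o_p(1)$. Moving off the grid adds $O_p(M^{-\varepsilon/2})$. So both converge uniformly, and $\hat\theta-\theta_M^*=o_p(1)$.

Again by (1), the sample gradient at $\theta^*_M$ is $O_p(M^{-(1-\varepsilon)/2})$. A mean value expansion of the first-order condition gives the result. ∎

**Proof of Theorem 2.4.** First consider the model $X_i=1\{e_i<f^{(\lambda_i)}(A_i)\}$. The labels $\lambda_i$ take a fixed number $a$ of values, have a known joint distribution, and are independent of the shocks and the $e_i$. They need not be observed. The functions $f^{(1)},\dots,f^{(a)}\in\mathcal F_\eta$ are unknown.

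We show that Theorem 2.1 holds in this model. Write $D=\sum_\lambda L_\lambda D^{(\lambda)}$, where $L_\lambda=\operatorname{diag}(1\{\lambda_i=\lambda\})$ and $D^{(\lambda)}=\operatorname{diag}(g_{f^{(\lambda)}}(\xi_i))$. The $L_\lambda$ are contractions that commute with every $P_v$. Given the labels, $Q$ is thus a sum of at most $a^{2T}=M^{O(1)}$ expressions covered by Lemma B.2.

Averaging over labels gives (9), with larger $C_0$ and $r$, for diagrams that carry a label at each position. The coefficients still do not involve the unknown functions. The system in Lemma B.1 now has $a(r+1)^d$ members, and each reference mechanism is a list of $a$ functions. The rest of the proof is unchanged, except that Step 3 of Proposition 3.2 also conditions on the labels.

Now divide $[0,1]^p$ into $O(M^{\varepsilon/2})$ cubes of side $h\le M^{-\varepsilon/(2p)}$. On each cube, replace $f(\cdot,A)$ by its Taylor polynomial of degree $s-1$ at a corner $z_0$. This changes each treatment probability by $O(h^s)=O(M^{-3})$, and the distribution of $X$ by $O(M^{-2})$ in total variation.

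Write the polynomial as $\sum_\lambda b_\lambda(z)f^{(\lambda)}(A)$ in the tensor Bernstein basis of the cube. The $b_\lambda$ are nonnegative and sum to one. The coefficients equal $f(z_0,A)+O(h)$, so they belong to $\mathcal F_{\eta/2}$ for large $M$. This is the model above, with independent labels and $\mathbb P(\lambda_i=\lambda)=b_\lambda(z_i)$.

Construct weights on each cube with exponent $\varepsilon/2$, and combine them by $(\ast)$. They always satisfy $\|w-\mathbf 1\|^2\le CM\log^3M$. Returning to the true distribution of $X$ therefore adds $O(M^{-1}\log^3M)\|y\|^2$ to the risk. ∎

### B.4 Proofs for Section 4

**Proof of Proposition 4.1.** We use the coloring argument of Erdős and Kleitman (1968). Color the shocks independently and uniformly with $1,\dots,K$. With probability $K^{-K}$, shock $v_j(i)$ has color $j$ for every $j$. So some coloring has this property for at least a fraction $K^{-K}$ of the units. Among those units no shock plays two roles, and Assumption 2 holds.

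Remove them and repeat. This partitions the population into at most $1+K^K\log M$ sets, each covered by Theorem 2.1. Apply that theorem with $\varepsilon/2$, and then $(\ast)$. ∎

**Proof of Proposition 4.2.** For (i), use the cluster sign prior from the proof of Theorem 2.2. The sign of a cluster with no treated unit is unobserved.

For (ii), draw independent signs $s_{gh}$ with $\mathbb P(s_{gh}=1)=1/4$, and independent fair signs $k_h$. Set
$$y_{gh}(0)=0,\qquad y_{gh}(1)=k_hs_{gh},\qquad f_g(b)=\tfrac12+\tfrac14s_{g,\lceil Hb\rceil}.$$
Reveal the $B_h$ to the researcher. Call column $h$ *isolated* if $\lceil HB_h\rceil=h$ and $\lceil HB_{h'}\rceil\ne h$ for all $h'\ne h$. The expected number of isolated columns is $(1-1/H)^{H-1}\ge1/e$.

Given $(B_h)$, the outcomes and data of an isolated column are independent of those of all other columns. Within it,
$$\mathbb P(X_{gh}=1,s_{gh}=1)=\mathbb P(X_{gh}=1,s_{gh}=-1)=\tfrac3{16},$$
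so its data are independent of $k_h$. Also $\mathbb P(X_{gh}=0)=5/8$ and $\mathbb E[s_{gh}\mid X_{gh}=0]=-4/5$.

If the column has $n_h$ untreated units, the total of its missing outcomes $y_{gh}(1)$ has mean $-\frac45k_hn_h$ given the data and $k_h$. The posterior variance of that total is therefore at least $\frac{16}{25}n_h^2$, which has expectation at least $G^2/4$. Summing over isolated columns and dividing by $(GH)^2$ gives a Bayes risk of at least $1/(4eH^2)$. ∎
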